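\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ex}{ex}

\title{\LARGE \bf Sparse Recovery over Generalized Incidence Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Over the incidence matrix of a graph, $\ell_1$-minimization recovers all $s$-sparse signals exactly when the girth exceeds $2s$. We study how far this guarantee can be improved when the two nonzero entries of each column may be arbitrary real numbers. For $s\geq2$, we construct entries for which girth $2s$ is enough. We then show that the construction is nearly optimal: a matrix with two nonzeros per column that recovers all $s$-sparse signals has at most $O(s\log s)$ times as many columns as the largest incidence matrix, with the same number of rows, that recovers all $(s-1)$-sparse signals. With $m$ rows it also has at most $9m^{1+1/(s-1)}$ columns. For $s\in\{2,3,4,6\}$ this order is attained, and it exceeds that of incidence matrices by a power of $m$. Finally, we show that the polynomial time test for incidence matrices does not extend to this class unless P${}={}$NP. When $s$ is part of the input, verifying recovery is coNP-complete.
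\end{abstract}

\section{INTRODUCTION}

Many sparse recovery problems on networks ask for a signal on the edges, given one measurement at each vertex. Each column of the measurement matrix then has two nonzero entries. These are $1$ and $-1$ for ordinary flows, and general real numbers when the edges have gains, losses or different units \cite{AMO}.

The standard way to reconstruct an $s$-sparse signal $\bar x\in\R^n$ from $\Phi\bar x\in\R^m$ is to solve
\begin{equation}\label{eq:l1}
\min_x\|x\|_1\ \text{ s.t. }\ \Phi x=\Phi\bar x .
\end{equation}
This succeeds for all such signals if and only if $\Phi$ has the \emph{Nullspace Property} (NUP) of order $s$ \cite{FR}, which is hard to verify in general \cite{TP}. Zhao, Kaba, Vidal, Robinson and Mallada \cite{Z,Ka} proved that an incidence matrix has this property if and only if the girth of its graph exceeds $2s$. For incidence matrices the NUP can therefore be verified in polynomial time. By the Moore bound \cite{AHL}, it also forces $n=O(m^{1+1/s})$.

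Both conclusions depend on the entries being $\pm1$, and the related bounds that we know of do not cover general entries. The girth-based results of \cite{LX,LV} concern binary matrices. The lower bounds for sparse real matrices in \cite{NN,AGR} assume a restricted isometry property in an $\ell_p$-norm, which the NUP does not imply. Over a finite field there are finitely many possible entries, and short cycles lead to linear dependencies \cite{NV}. Over the reals, the columns of a cycle are generically independent, and their magnitudes may lie on arbitrarily many scales.

This paper determines what such freedom is worth. Let $N(m,s)$ be the largest number of columns of a real matrix with $m\geq2$ rows, two nonzeros per column, and the NUP of order $s\geq2$. Let $\ex(m,g)$ be the largest number of edges of a graph with $m$ vertices and girth at least $g$. Incidence matrices reach exactly $\ex(m,2s+1)$ columns. Our contributions are the following.
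\begin{enumerate}
\item For every graph of girth at least $2s$, we give explicit nonzero entries that yield the NUP of order $s$.

\item We prove a converse, which gives
\[
\ex(m,2s)\leq N(m,s)\leq c\,s\log s\cdot\ex(m,2s)
\]
for an absolute constant $c$. For fixed $s$, and up to a constant factor in the number of columns, real entries thus gain exactly one unit of sparsity. We also prove the Moore-type bound $N(m,s)\leq9m^{1+1/(s-1)}$. Both upper bounds have versions for arbitrary decoders with an $\ell_1/\ell_1$ error guarantee.

\item We show that verifying the NUP is coNP-complete for rational matrices with two nonzeros per column, with $s$ part of the input, even on series-parallel graphs.
\end{enumerate}

Section II collects background on normed spaces, graphs and sparse recovery. Section III contains the construction, the two upper bounds and the hardness result. Section IV works out two examples, and Section V concludes.

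\section{PRELIMINARIES}

\subsection{Notation}
A vector is $s$-sparse if it has at most $s$ nonzero entries. For $S\subseteq\{1,\dots,n\}$, the vector $x_S$ agrees with $x$ on $S$ and vanishes on the complement $S^c$. We write $\sigma_s(x)=\min_{|S|\leq s}\|x_{S^c}\|_1$. The standard basis of $\R^m$ is $\delta_1,\dots,\delta_m$, and the columns of $\Phi$ are $\phi_1,\dots,\phi_n$.

\subsection{Convex analysis}
By Go\l{}\k{a}b's theorem, the unit circle of a two-dimensional normed space has length at most $8$ in that norm \cite{Th}. Joining points of the circle in cyclic order gives the following.

\begin{prop}\label{prop:golab}
Let $0<\beta\leq1$. A set of unit vectors in a two-dimensional normed space whose pairwise distances exceed $\beta$ has at most $8/\beta$ elements.
\end{prop}

\subsection{Graph theory}
Graphs have no loops, and two parallel edges form a cycle of length two. Paths and cycles do not repeat vertices, ignore edge directions, and are identified with their edge sets. The \emph{girth} is the least length of a cycle, and is infinite for a forest.

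The incidence matrix $A$ of a directed graph has the column $\delta_v-\delta_u$ for each edge from $u$ to $v$. Traversing a cycle defines a \emph{cycle vector} $\chi\in\Null(A)$, with entry $1$ on forward edges, $-1$ on backward edges and $0$ elsewhere. By flow decomposition \cite{AMO}, every $\xi\in\Null(A)$ is a positive combination of cycle vectors whose nonzero entries have the same signs as the corresponding entries of $\xi$.

\begin{defn}
A \emph{generalized incidence matrix} is a real matrix with exactly two nonzeros in each column. Its graph has a vertex for each row and, for each column, an edge joining the two rows in which that column is nonzero.
\end{defn}

\begin{lemma}\label{lem:ex}
If $m\geq2$, $g\geq3$ and $1\leq a\leq8m$, then $\ex(a,g)\leq16\frac am\ex(m,g)$.
\end{lemma}
\begin{proof}
For $a\leq m$, disjoint copies of an extremal graph give $\ex(m,g)\geq\lfloor m/a\rfloor\ex(a,g)\geq\frac m{2a}\ex(a,g)$. For $a>m$, averaging over sets of $m$ vertices gives $\ex(a,g)\leq\frac{a(a-1)}{m(m-1)}\ex(m,g)$, and $\frac{a-1}{m-1}\leq16$.
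\end{proof}

A walk is \emph{non-backtracking} if it never uses the same edge twice in succession. The next result is from \cite{AHL}. We recall its proof because we allow parallel edges.

\begin{prop}\label{prop:ahl}
A graph with $m$ vertices, minimum degree at least two and average degree $d$ has at least $md(d-1)^{k-1}$ non-backtracking walks of length $k\geq1$.
\end{prop}
\begin{proof}
Start from a uniformly random oriented edge, and continue uniformly at random without backtracking. Each step is again uniform on the $md$ oriented edges. If the degrees are $d_v$, the walk has entropy
\[
\log(md)+(k-1)\sum_v\frac{d_v}{md}\log(d_v-1).
\]
This is at most the logarithm of the number of walks. The convexity of $x\log(x-1)$ on $[2,\infty)$ finishes the proof.
\end{proof}

\subsection{Sparse Recovery}

\begin{defn}[Nullspace Property]
The matrix $\Phi$ has the NUP of order $s$ if $\|\eta_S\|_1<\|\eta_{S^c}\|_1$ whenever $0\neq\eta\in\Null(\Phi)$ and $|S|\leq s$.
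\end{defn}

Our upper bounds use only the following condition.

\begin{defn}
Let $k\geq1$ be an integer and $K\geq1$. The matrix $\Phi\in\R^{m\times n}$ is \emph{$(k,K)$-stable} if some norm $\|\cdot\|$ on $\R^m$ satisfies
\begin{equation}\label{eq:stable}
\|z\|_1/K\leq\|\Phi z\|\leq\|z\|_1\quad\text{for all $2k$-sparse }z.
\end{equation}
\end{defn}

By the triangle inequality, the upper bound in \eqref{eq:stable} then holds for all $z$.

\begin{lemma}\label{lem:stable}
(i) If $\Phi$ has the NUP of order $s\geq2$, then it is $(s-1,s-1)$-stable.

(ii) If some map $\Delta:\R^m\to\R^n$ satisfies
\begin{equation}\label{eq:dec}
\|x-\Delta(\Phi x)\|_1\leq C\sigma_s(x)\quad\text{for all }x,
\end{equation}
then $\Phi$ is $(s,C+1)$-stable.
\end{lemma}
\begin{proof}
On the range of $\Phi$ put $\|y\|=\min\{\|x\|_1:\Phi x=y\}$, and extend this norm to $\R^m$ by adding any norm on a complementary subspace. Clearly $\|\Phi z\|\leq\|z\|_1$.

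For (i), let $z$ be $(2s-2)$-sparse and let $S$ index its $s$ largest entries in absolute value. Then $\|z_S\|_1\geq\frac s{2s-2}\|z\|_1$. Since \eqref{eq:l1} recovers $z_S$, we have $\|\Phi z_S\|=\|z_S\|_1$. Hence
\[
\|\Phi z\|\geq\|z_S\|_1-\|z_{S^c}\|_1\geq\|z\|_1/(s-1).
\]

For (ii), condition \eqref{eq:dec} implies $\|\eta\|_1\leq C\sigma_{2s}(\eta)$ for all $\eta\in\Null(\Phi)$ \cite[Thm.~3.2]{CDD}. If $z$ is $2s$-sparse and $\Phi x=\Phi z$, this gives $\|z-x\|_1\leq C\|x\|_1$, so $\|z\|_1\leq(C+1)\|x\|_1$.
\end{proof}

\section{Main Results}
We answer three questions about generalized incidence matrices.
\begin{enumerate}
\item Can the entries be chosen to recover more than the girth condition of \cite{Z} allows?
\item How many columns are possible for the best graph and the best entries?
\item Can recovery still be verified in polynomial time?
\end{enumerate}

\subsection{Recovery at Half the Girth}
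Let $A$ be an incidence matrix, and let $H$ be obtained from it by replacing each $-1$ with $0$. For $\gamma\in\R^n$, positive weights $w\in\R^n$ and $\varepsilon>0$ with $\varepsilon\|\gamma\|_\infty<1$, define
\begin{equation}\label{eq:family}
\Phi=\bigl(A+\varepsilon H\diag(\gamma)\bigr)\diag(w)^{-1}.
\end{equation}
This is a generalized incidence matrix of the same graph. Its nullspace is $\diag(w)L_\varepsilon$, where $L_\varepsilon=\Null(A+\varepsilon H\diag(\gamma))$. The rows of $A+\varepsilon H\diag(\gamma)$ sum to $\varepsilon\gamma^T$, so
\begin{equation}\label{eq:extra}
\gamma^T\eta=0\quad\text{for all }\eta\in L_\varepsilon .
\end{equation}
A small perturbation therefore supplies one new linear measurement. A graph of girth $2s$ may have a great many cycles of length $2s$, each of which causes ties in \eqref{eq:l1}. With weights that are quadratic in $\gamma$, this one measurement resolves all of the ties in favor of the true signal.

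\begin{thm}\label{thm:constr}
Let $s\geq2$, and let $A$ be the incidence matrix of a graph with $n$ edges and girth at least $2s$. Then the matrix \eqref{eq:family} with
\[
\gamma_j=6^{-j},\qquad w_j=1+\gamma_j^2,\qquad\varepsilon=\frac{36^{-n}}{5n^2}
\]
has the NUP of order $s$.
\end{thm}
\begin{proof}
Fix $0\neq\eta\in L_\varepsilon$ and $|S|\leq s$, and put $x=\diag(w)\eta$. For $j\in S$ choose $\tau_j\in\{\pm1\}$ with $\tau_j\eta_j=|\eta_j|$. Let $a=\sum_{j\in S}\tau_j\gamma_j$, and define
\[
h(\xi)=\sum_{j\notin S}w_j|\xi_j|-\sum_{j\in S}w_j\tau_j\xi_j+2a\,\gamma^T\xi .
\]
By \eqref{eq:extra}, $h(\eta)=\|x_{S^c}\|_1-\|x_S\|_1$, so we must show that $h(\eta)>0$. Note that $\sum\gamma_j\leq1/5$ and $\sum\gamma_j^2\leq1/35$. In particular, $h$ is $2$-Lipschitz in the $\ell_1$-norm.

Let $\chi$ be a cycle vector with support $\mathcal C$. The integer
\[
h_0=|\mathcal C\setminus S|-\sum_{j\in S}\tau_j\chi_j\geq|\mathcal C|-2|\mathcal C\cap S|
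\]
is nonnegative. If $h_0\geq1$, then $h(\chi)\geq1-\frac1{35}-\frac2{25}>\frac12$.

If $h_0=0$, then $|\mathcal C|=2s$, $S\subseteq\mathcal C$, and $\chi_j=\tau_j$ on $S$. With $b=\sum_{j\in\mathcal C\setminus S}\chi_j\gamma_j$ we have $\gamma^T\chi=a+b$ and
\[
h(\chi)=(a+b)^2+\Bigl(\sum_{j\in\mathcal C\setminus S}\gamma_j^2-b^2\Bigr)-\Bigl(\sum_{j\in S}\gamma_j^2-a^2\Bigr).
\]
Let $\Gamma$ be the largest $\gamma_j$ on $\mathcal C$. The others sum to at most $\Gamma/5$, so $(a+b)^2\geq16\Gamma^2/25$. The last two terms consist of cross products, and their absolute values sum to at most
\[
\sum_{i,j\in\mathcal C,\ i\neq j}\gamma_i\gamma_j\leq(6\Gamma/5)^2-\Gamma^2=11\Gamma^2/25 .
\]
In both cases, therefore, $h(\chi)\geq36^{-n}/5\geq\kappa\|\chi\|_1$, where $\kappa=n\varepsilon\leq1$. Both $h$ and the $\ell_1$-norm are additive over a flow decomposition. Hence
\begin{equation}\label{eq:hpos}
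h(\xi)\geq\kappa\|\xi\|_1\quad\text{for all }\xi\in\Null(A).
\end{equation}

Finally, $\|A\eta\|_1\leq\varepsilon\|\eta\|_1/6$ because $\eta\in L_\varepsilon$. Let $\zeta$ be the solution of $A\zeta=A\eta$ supported on a maximal spanning forest. Each entry of $\zeta$ is, up to sign, a sum of distinct entries of $A\eta$. Thus $\|\zeta\|_1\leq n\|A\eta\|_1\leq\kappa\|\eta\|_1/6$. Applying \eqref{eq:hpos} to $\eta-\zeta$ gives
\[
h(\eta)\geq\kappa\|\eta\|_1-3\|\zeta\|_1\geq\kappa\|\eta\|_1/2>0 .
\]
\end{proof}

\subsection{Reduction to Graphs of Large Girth}
Stability does not force the graph of $\Phi$ to have large girth, since a triangle with generic entries has an invertible matrix. Instead, we group the columns by scale and merge vertices that are close in the norm of \eqref{eq:stable}. This produces several graphs of large girth whose total number of vertices is small. Clustering scale by scale is familiar from weighted spanners \cite{MPVX}, and the ordering used below is due to Gonzalez \cite{Go}.

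\begin{thm}\label{thm:girth}
Every $(k,K)$-stable generalized incidence matrix $\Phi\in\R^{m\times n}$ satisfies
\[
n\leq1200\,K\log_2(80K)\cdot\ex(m,2k+2).
\]
\end{thm}
\begin{proof}
Let $\|\cdot\|$ be as in \eqref{eq:stable} and put $\lambda=1/(4K)$. Let $U$ be the set of the $2m$ unit vectors $\pm\delta_i/\|\delta_i\|$. Each column is a positive combination of two elements of $U$. Dividing by the larger coefficient, we can write
\[
\omega_j\phi_j=u_j-(1-\theta_j)v_j,
\]
with $u_j,v_j\in U$, $\omega_j>0$ and $0\leq\theta_j<1$. Since $\|\phi_j\|\leq1$, the triangle inequality gives
\begin{equation}\label{eq:gauge}
\theta_j\leq\omega_j,\qquad\|u_j-v_j\|\leq\omega_j+\theta_j\leq2\omega_j .
\end{equation}

\emph{Step 1: degenerate columns.} Call $j$ degenerate if $\|u_j-v_j\|\leq2\lambda\omega_j$. In that case $\|\phi_j-c_jv_j\|\leq2\lambda$ for $c_j=\theta_j/\omega_j$. Moreover $c_j>0$, because $\|\phi_j\|\geq4\lambda$. Two distinct degenerate columns with $v_i=v_j$ would give
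\[
\|c_i\phi_j-c_j\phi_i\|\leq2\lambda(c_i+c_j),
\]
contrary to \eqref{eq:stable}. So at most $2m$ columns are degenerate, and we discard them.

\emph{Step 2: rounding.} Order $U$ as $q_1,\dots,q_{2m}$, where $q_1$ is arbitrary and each later $q_i$ is farthest from $\{q_1,\dots,q_{i-1}\}$. Let $r_i$ be this distance, with $r_1=\infty$. The $r_i$ are nonincreasing, and
\begin{equation}\label{eq:sep}
\|q_i-q_l\|\geq r_l\quad\text{for }i<l .
\end{equation}
For $\omega>0$ let $U_\omega=\{q_i:r_i>\lambda\omega\}$. Every point of $U$ is within $\lambda\omega$ of $U_\omega$.

The \emph{scale} of column $j$ is the integer power of two $\omega$ with $\omega\leq\omega_j<2\omega$. Choose $\bar u_j,\bar v_j\in U_\omega$ within $\lambda\omega$ of $u_j,v_j$, and round $\theta_j$ down to a multiple $\bar\theta_j$ of $\lambda\omega$. Then
\begin{equation}\label{eq:round}
\bigl\|\omega_j\phi_j-\bigl(\bar u_j-(1-\bar\theta_j)\bar v_j\bigr)\bigr\|\leq3\lambda\omega .
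\end{equation}
A \emph{class} consists of the columns with a given scale and a given value of $\bar\theta_j$. By \eqref{eq:gauge}, each scale has at most $8K+1\leq9K$ classes.

\emph{Step 3: each class has large girth.} For a class of scale $\omega$, form a bipartite graph on two copies of $U_\omega$, in which column $j$ joins $\bar u_j$ on the left to $\bar v_j$ on the right. Suppose that it has a cycle of length $\ell\leq2k$, possibly with $\ell=2$. Put $z_j=\pm\omega_j$ with alternating signs along the cycle, and $z_j=0$ elsewhere. The rounded vectors in \eqref{eq:round} cancel at each vertex of the cycle. Hence
\[
\|\Phi z\|\leq3\lambda\omega\ell\leq3\lambda\|z\|_1<\|z\|_1/K,
\]
a contradiction. The bipartite graph therefore has girth at least $2k+2$.

\emph{Step 4: counting vertices.} Call $q_i\in U_\omega$ \emph{active} at scale $\omega$ if $r_i\leq10\omega$, and let $a_\omega$ be the number of active points. The point $q_i$ is active only if $r_i/10\leq\omega<r_i/\lambda$, which holds for at most $\log_2(80K)$ scales. Thus
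\begin{equation}\label{eq:active}
\sum_\omega a_\omega\leq2m\log_2(80K).
\end{equation}

Consider a column $j$ of scale $\omega$. It is not degenerate, so $\bar u_j\neq\bar v_j$. By \eqref{eq:gauge}, $\|\bar u_j-\bar v_j\|\leq5\omega$. By \eqref{eq:sep}, the later of these two points is active. Also by \eqref{eq:sep}, distinct inactive points of $U_\omega$ are more than $10\omega$ apart, so each active point is within $5\omega$ of at most one of them. The columns of scale $\omega$ therefore use at most $2a_\omega$ points of $U_\omega$. Each graph of Step 3 then has at most $4a_\omega\leq8m$ non-isolated vertices.

Write $X=\ex(m,2k+2)$. By Lemma~\ref{lem:ex} and \eqref{eq:active},
\begin{align*}
n&\leq2m+\sum_\omega9K\cdot16\,\frac{4a_\omega}m\,X\\
&\leq2m+1152\,K\log_2(80K)\,X .
\end{align*}
Since $X\geq m-1\geq m/2$, the theorem follows.
\end{proof}

Theorems~\ref{thm:constr} and~\ref{thm:girth}, together with Lemma~\ref{lem:stable}(i), answer the second question.

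\begin{cor}\label{cor:main}
There is an absolute constant $c$ such that, for all $m,s\geq2$,
\[
\ex(m,2s)\leq N(m,s)\leq c\,s\log s\cdot\ex(m,2s).
\]
\end{cor}

\begin{remark}
By \cite{Z}, the largest incidence matrix with the NUP of order $s-1$ has $\ex(m,2s-1)$ columns. This number lies between $\ex(m,2s)$ and $2\ex(m,2s)$, because every graph has a bipartite subgraph with at least half of its edges. For fixed $s$, generalized incidence matrices at order $s$ thus match incidence matrices at order $s-1$ up to a constant factor.
\end{remark}

\begin{remark}\label{rem:stable}
The gain disappears if a fixed error constant is required. Suppose that some decoder, efficient or not, satisfies \eqref{eq:dec} with $C\geq2$. Lemma~\ref{lem:stable}(ii) and Theorem~\ref{thm:girth} give $n=O(C\log C)\cdot\ex(m,2s+2)$. For fixed $C$, this is within a constant factor of what incidence matrices achieve at the same order $s$. Theorem~\ref{thm:constr} should be read as a statement about exact recovery. Its entries have $O(n)$ bits each.
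\end{remark}

\subsection{A Moore Bound for Generalized Incidence Matrices}
The factor $s\log s$ matters when $s$ grows, and it makes Corollary~\ref{cor:main} uninformative when $n/m$ is constant. We now bound the average degree directly. The proof packs vectors in the norm of \eqref{eq:stable}, as in the lower bound for dense matrices in \cite{FPRU}, but it does so inside the plane spanned by two vertices.

\begin{lemma}\label{lem:paths}
In the graph of a $(k,K)$-stable generalized incidence matrix, at most $17k^2K^2$ non-backtracking walks of length $k$ lead from a given vertex $u$ to a given vertex $v$.
\end{lemma}
\begin{proof}
Any set of at most $2k$ columns is linearly independent. A connected subgraph with at most $2k$ edges therefore has no more edges than vertices, and so contains at most one cycle. In particular, two distinct $u$--$v$ paths of length at most $k$ consist of a common initial part, the two sides of one cycle, and a common final part.

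Let $p_\ell$ be the largest number of paths of length at most $\ell$ between two vertices, with $p_0=1$. Put $M=16kK^2$. We claim that
\begin{equation}\label{eq:rec}
p_\ell\leq p_{\ell-1}+M\quad\text{for }1\leq\ell\leq k .
\end{equation}

Fix $u\neq v$ and consider the $u$--$v$ paths of length at most $\ell$. Let $Y$ be the span of $\delta_u$ and $\delta_v$. For each path $P$, canceling successively at its interior vertices gives a vector $x^P$ with support exactly $P$ and $\Phi x^P\in Y$. Normalize it so that $\|\Phi x^P\|=1$. Then $\|x^P\|_1\geq1$.

Put $\lambda=1/(2kK)$, and call distinct paths $P,P'$ \emph{twins} if $\|x^P-x^{P'}\|_1\leq\lambda$. For distinct paths that are not twins, \eqref{eq:stable} gives $\|\Phi x^P-\Phi x^{P'}\|>\lambda/K$. By Proposition~\ref{prop:golab}, a family that contains no pair of twins has at most $8K/\lambda=M$ paths.

We may thus assume that twins exist. Choose twins $Q,Q'$ with $|Q\cap Q'|$ minimal, and an edge $e$ with $|x^Q_e|\geq1/k$. Suppose that some twins $P,P'$ both avoid $e$. The vectors $x^P,x^{P'}$ have different supports, so their images are linearly independent by \eqref{eq:stable} and span $Y$. Hence some vector
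\[
\eta=x^Q+\alpha x^P+\alpha'x^{P'}
\]
lies in $\Null(\Phi)$. Let $T=P\cup P'\cup(Q\cap Q')$. By minimality,
\[
|T|\leq2k-|P\cap P'|+|Q\cap Q'|\leq2k .
\]
Outside $T$, the vector $\eta$ equals $x^Q$ and is supported on $Q\setminus Q'$. Thus $\|\eta_{T^c}\|_1\leq\lambda$, and
\[
\|\eta_T\|_1\leq K\|\Phi\eta_T\|=K\|\Phi\eta_{T^c}\|\leq K\lambda .
\]
Every entry of $\eta$ is therefore at most $1/(2k)$ in absolute value. This contradicts $\eta_e=x^Q_e$. It follows that at most $M$ paths avoid $e$.

By the first paragraph, any two paths through $e$ traverse it in the same direction, and agree either before $e$ or after $e$. If two of them differ after $e$, then every path through $e$ differs from one of these two after $e$, and so shares their part before $e$. Hence the paths through $e$ all agree before $e$, or all agree after it. There are at most $p_{\ell-1}$ of them. This proves \eqref{eq:rec}, and so $p_k\leq1+kM\leq17k^2K^2$.

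It remains to treat the case in which some non-backtracking $u$--$v$ walk $W$ of length $k$ is not a path. Then the subgraph traced by $W$ has exactly one cycle. Its union with any other $u$--$v$ walk of length $k$ still has one cycle, so it can only gain pendant trees. A non-backtracking walk cannot enter such a tree and return. All the walks that we count therefore lie in the subgraph traced by $W$. There are at most three of them: one that uses no edge of the cycle, and one for each direction of travel around it.
\end{proof}

\begin{thm}\label{thm:moore}
Let $\Phi\in\R^{m\times n}$ be a $(k,K)$-stable generalized incidence matrix with $d=2n/m\geq2$. Then
\begin{equation}\label{eq:moore}
d(d-1)^{k-1}\leq17k^2K^2m .
\end{equation}
Consequently, $N(m,s)\leq9m^{1+1/(s-1)}$ for all $m,s\geq2$.
\end{thm}
\begin{proof}
Repeatedly delete vertices of degree at most one. Since $d\geq2$, this leaves a nonempty subgraph with $m'\leq m$ vertices and average degree at least $d$. Proposition~\ref{prop:ahl} and Lemma~\ref{lem:paths} give $m'd(d-1)^{k-1}\leq17k^2K^2(m')^2$, which implies \eqref{eq:moore}.

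Under the NUP of order $s$ we may take $k=K=s-1$. Since $17k^4\leq17^k$, we get $d\leq1+17m^{1/k}$, which also holds when $d<2$. Hence $n\leq9m^{1+1/k}$.
\end{proof}

\begin{remark}
For $s\in\{2,3,4,6\}$, complete bipartite graphs and generalized polygons give $\ex(m,2s)=\Theta(m^{1+1/(s-1)})$; see \cite{FS}. For these orders,
\[
N(m,s)=\Theta\bigl(m^{1+1/(s-1)}\bigr),
\]
whereas incidence matrices have $O(m^{1+1/s})$ columns. For any other fixed $s$, Corollary~\ref{cor:main} shows that this formula is equivalent to Erd\H{o}s's girth conjecture for girth $2s$.
\end{remark}

\begin{remark}
For fixed $d>2$, inequality \eqref{eq:moore} limits the order of the NUP to $\log_{d-1}m+O(\log\log m)$. The leading term is that of the Moore bound for incidence matrices.
\end{remark}

\subsection{Hardness of Verifying Recovery}
To answer the third question we return to the family \eqref{eq:family}. As $\varepsilon\to0$, the space $L_\varepsilon$ approaches
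\[
L_0:=\{\eta:A\eta=0,\ \gamma^T\eta=0\}.
\]

\begin{lemma}\label{lem:pert}
Let the graph be connected, and let $\gamma$ be rational and not orthogonal to $\Null(A)$. One can compute in polynomial time a rational $B\geq1$ with the following property. If $0<\varepsilon\leq1/B$, then every $\eta$ in either of the spaces $L_0,L_\varepsilon$ is within $\ell_1$-distance $B\varepsilon\|\eta\|_1$ of the other.
\end{lemma}
\begin{proof}
Replace the last row of $A+\varepsilon H\diag(\gamma)$ by $\gamma^T$, and call the result $M_\varepsilon=M_0+\varepsilon E$. Then $\Null(M_\varepsilon)=L_\varepsilon$ for all $\varepsilon\geq0$. The matrix $M_0$ has full row rank, so we can compute a right inverse $R$. Put $B=1+2\|R\|\|E\|$, using $\ell_1$ operator norms. For $\varepsilon\leq1/B$, the matrix $R_\varepsilon=R(I+\varepsilon ER)^{-1}$ is a right inverse of $M_\varepsilon$ of norm at most $2\|R\|$. If $\eta\in L_\varepsilon$, then $\eta+\varepsilon RE\eta\in L_0$. If $\eta\in L_0$, then $\eta-\varepsilon R_\varepsilon E\eta\in L_\varepsilon$.
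\end{proof}

\begin{thm}\label{thm:hard}
Given a rational generalized incidence matrix $\Phi$, encoded in binary, and an integer $s$, it is coNP-complete to decide whether $\Phi$ has the NUP of order $s$. This remains true when the graph is simple and series-parallel.
\end{thm}
\begin{proof}
The NUP fails if and only if the system $\Phi\eta=0$, $\sum_{j\in S}\tau_j\eta_j=1$, $\|\eta_{S^c}\|_1\leq1$ is feasible for some $|S|\leq s$ and signs $\tau_j$. Feasibility is a linear program, so the problem is in coNP.

We reduce from the NP-complete problem \textsc{Partition} \cite{GJ}: given positive integers $b_1,\dots,b_r$, decide whether $\sum\tau_ib_i=0$ for some $\tau\in\{\pm1\}^r$. Put
\[
s=r+1,\qquad\rho=\frac1{2\max_ib_i},\qquad W=2r+\rho .
\]
Take vertices $v_0,\dots,v_r$, and join $v_{i-1}$ to $v_i$ by two new directed paths of $3s+1$ edges each. On each path the first edge has weight $1$ and the others have weight $1/s$, for a total of $4$. Add a return edge of weight $W$ from $v_r$ to $v_0$. This defines a simple series-parallel graph and the vector $w$. Let $\gamma$ equal $b_i$ and $-b_i$ on the first edges of the $i$th pair of paths, and $0$ elsewhere.

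For $\eta\in\R^n$ put $x=\diag(w)\eta$ and
\[
F(\eta)=\|x\|_1-2\max_{|S|\leq s}\|x_S\|_1 .
\]
This is the minimum over $S$ of $\|x_{S^c}\|_1-\|x_S\|_1$, so $F$ is $W$-Lipschitz in the $\ell_1$-norm. The matrix \eqref{eq:family} has the NUP of order $s$ if and only if $F>0$ on $L_\varepsilon\setminus\{0\}$.

The vectors $\eta\in\Null(A)$ are parametrized by $(f,t)\in\R\times\R^r$, with flow $f$ on the return edge and $(f\pm t_i)/2$ on the $i$th pair of paths. We have $\gamma^T\eta=\sum b_it_i$ and
\begin{equation}\label{eq:mass}
\|x\|_1=W|f|+4\sum_i\max(|f|,|t_i|).
\end{equation}
Let $D=\sum_i\bigl||f|-|t_i|\bigr|$. We claim that
\begin{equation}\label{eq:F}
F(\eta)\geq D-\rho|f|,
\end{equation}
with equality if $|t_i|\leq|f|$ for all $i$.

In the latter case, $x$ has the $s$ entries of absolute values $W|f|$ and $(|f|+|t_i|)/2$, and all its other entries are at most $|f|/2$ in absolute value. Equality then follows from \eqref{eq:mass}. If instead $f=0$, the edges of weight $1$ contribute $D$ in total to $\|x\|_1=4D$, and any $s$ other edges contribute at most $D/2$. So $F(\eta)\geq D$. In general, write $(f,t)=(f,t')+(0,t-t')$, where $t'$ is $t$ truncated to $[-|f|,|f|]$. Both $\|x\|_1$ and $D$ are additive over this splitting, and $\max_S\|x_S\|_1$ is subadditive. This proves \eqref{eq:F}.

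If a partition $\tau$ exists, then $(f,t)=(1,\tau)$ gives a nonzero $\eta\in L_0$ with
\begin{equation}\label{eq:yes}
F(\eta)=-\rho\leq-\frac\rho n\|\eta\|_1 .
\end{equation}
If none exists, let $\eta\in L_0$ and choose signs with $t_i=\tau_i|t_i|$. Since $|\sum\tau_ib_i|\geq1$ and $\sum b_it_i=0$,
\[
|f|\leq\Bigl|\sum_i\tau_ib_i(|f|-|t_i|)\Bigr|\leq\frac D{2\rho}.
\]
Hence $F(\eta)\geq D/2$ and $\|\eta\|_\infty\leq|f|+D\leq D/\rho$. Therefore
\begin{equation}\label{eq:no}
F(\eta)\geq\frac\rho{2n}\|\eta\|_1\quad\text{for all }\eta\in L_0 .
\end{equation}

Take $B$ from Lemma~\ref{lem:pert} and $\varepsilon=\rho/(8nWB)$, so that $\varepsilon\|\gamma\|_\infty<1$. Moving a vector of unit $\ell_1$-norm between $L_0$ and $L_\varepsilon$ as in that lemma changes its norm by less than $1/2$, and changes $F$ by at most $\rho/(8n)$. By \eqref{eq:yes} and \eqref{eq:no}, the matrix \eqref{eq:family} has the NUP of order $s$ if and only if there is no partition. It can be computed in polynomial time.
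\end{proof}

\begin{remark}
The reduction uses entries with polynomially many bits, so it does not rule out a pseudo-polynomial algorithm. For fixed $s$, the linear programs at the start of the proof decide the NUP of any rational matrix in polynomial time.
\end{remark}

\section{Examples}

\begin{exm}
Take $m=100$ and $s=2$. An incidence matrix needs girth at least $5$. The Moore bound $1+d^2\leq m$ \cite{AHL} then allows at most $497$ columns. Theorem~\ref{thm:constr}, applied to the complete bipartite graph $K_{50,50}$, gives a matrix with $2500$ columns.
\end{exm}

\begin{exm}
The point-line graph of a projective plane of order $q$ has $m=2(q^2+q+1)$ vertices, degree $q+1$ and girth $6$. Its incidence matrix has the NUP of order $2$ but not $3$. Theorem~\ref{thm:constr} gives order $3$. By \eqref{eq:moore}, order $4$ would require $(q+1)q^2\leq2754(q^2+q+1)$. For $q\geq2755$, the best order over all choices of nonzero entries is therefore exactly $3$.

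On the other hand, any two distinct cycles satisfy
\[
2|\mathcal C\cup\mathcal C'|=|\mathcal C|+|\mathcal C'|+|\mathcal C\triangle\mathcal C'|\geq18 .
\]
Any eight edges thus contain at most one cycle, and can be matched to distinct endpoints. The corresponding minor is a nonzero polynomial in the entries. With generic entries, any eight columns are independent, and so $\ell_0$-minimization recovers every $4$-sparse signal. For incidence matrices the two methods reach the same order \cite{Z}. Here $\ell_0$-minimization reaches order $4$ with $\Theta(m^{3/2})$ columns, whereas $N(m,4)=\Theta(m^{4/3})$.
\end{exm}

\section{Conclusion}
We examined how far the girth criterion for sparse recovery extends to matrices with two arbitrary nonzeros per column. Suitable entries lower the required girth from $2s+1$ to $2s$, and no other choice of graph and entries gives more columns, apart from a factor $O(s\log s)$. With a fixed $\ell_1/\ell_1$ error constant, no decoder gains more than a constant factor over incidence matrices. Verifying the NUP, which is easy for incidence matrices, is coNP-complete in the larger class. We do not know whether the factor $s\log s$ can be replaced by a constant.

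\begin{thebibliography}{99}
\bibitem{AMO} R.~K. Ahuja, T.~L. Magnanti, and J.~B. Orlin, \emph{Network Flows}. Prentice Hall, 1993.
\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{TP} A.~M. Tillmann and M.~E. Pfetsch, ``The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{Z} M. Zhao, M.~D. Kaba, R. Vidal, D.~P. Robinson, and E. Mallada, ``Sparse recovery over graph incidence matrices,'' in \emph{Proc. IEEE CDC}, 2018. arXiv:1803.09631.
\bibitem{Ka} M.~D. Kaba, M. Zhao, R. Vidal, D.~P. Robinson, and E. Mallada, ``What is the largest sparsity pattern that can be recovered by 1-norm minimization?'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021. arXiv:1910.05652.
\bibitem{AHL} N. Alon, S. Hoory, and N. Linial, ``The Moore bound for irregular graphs,'' \emph{Graphs Combin.}, vol.~18, 2002.
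\bibitem{LX} X.-J. Liu and S.-T. Xia, ``Reconstruction guarantee analysis of binary measurement matrices based on girth,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{LV} M. Lotfi and M. Vidyasagar, ``Compressed sensing using binary matrices of nearly optimal dimensions,'' \emph{IEEE Trans. Signal Process.}, vol.~68, 2020. arXiv:1808.03001.
\bibitem{NN} J. Nelson and H.~L. Nguyen, ``Sparsity lower bounds for dimensionality reducing maps,'' in \emph{Proc. STOC}, 2013.
\bibitem{AGR} Z. Allen-Zhu, R. Gelashvili, and I. Razenshteyn, ``Restricted isometry property for general $p$-norms,'' in \emph{Proc. SoCG}, 2015.
\bibitem{NV} A. Naor and J. Verstra\"ete, ``Parity check matrices and product representations of squares,'' \emph{Combinatorica}, vol.~28, 2008.
\bibitem{Th} A.~C. Thompson, \emph{Minkowski Geometry}. Cambridge University Press, 1996.
\bibitem{CDD} A. Cohen, W. Dahmen, and R. DeVore, ``Compressed sensing and best $k$-term approximation,'' \emph{J. Amer. Math. Soc.}, vol.~22, 2009.
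\bibitem{MPVX} G.~L. Miller, R. Peng, A. Vladu, and S.~C. Xu, ``Improved parallel algorithms for spanners and hopsets,'' in \emph{Proc. SPAA}, 2015.
\bibitem{Go} T.~F. Gonzalez, ``Clustering to minimize the maximum intercluster distance,'' \emph{Theoret. Comput. Sci.}, vol.~38, 1985.
\bibitem{FPRU} S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, ``The Gelfand widths of $\ell_p$-balls for $0<p\leq1$,'' \emph{J. Complexity}, vol.~26, 2010.
\bibitem{FS} Z. F\"uredi and M. Simonovits, ``The history of degenerate (bipartite) extremal graph problems,'' in \emph{Erd\H{o}s Centennial}. Springer, 2013.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson, \emph{Computers and Intractability}. Freeman, 1979.
\end{thebibliography}

\end{document}
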